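\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Random coordinate descent is optimal up to logarithmic factors for large-scale nonconvex quadratic programs on a box}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cost of finding an approximate stationary point of a nonconvex quadratic function of $n$ variables on a box. If the Hessian has spectral norm at most $L$ and the initial gap is at most $\Delta$, random coordinate descent reduces the gradient mapping to $\eps$ with $\mathcal O(nK)$ partial derivatives, where $K=L\Delta/\eps^2$. We prove that, for large $K$ and $n\ge K^7$, every randomized method needs $nK/(\log K)^C$ queries in the worst case, with $C$ an absolute constant. The bound holds even if each query returns the exact value of an arbitrary, adaptively chosen linear functional of the Hessian. We also treat the symmetric eigenvalue complementarity problem for a pair $(A,I_n)$ with $\norm A\le1$. For small $\eps$ and odd $n\ge\eps^{-14}$, the number of such queries needed to reach residual $\eps$ is $n/\eps^2$, up to a power of $\log(1/\eps)$.
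\end{abstract}

\section{Introduction}

The appeal of coordinate descent is that one partial derivative can be $n$ times cheaper than a gradient. Nesterov \cite{Nes} and Richt\'arik and Tak\'a\v c \cite{RT} turned this observation into complexity bounds for convex problems. Patrascu and Necoara \cite{PN} did the same for nonconvex problems with a separable convex term. With scalar blocks, their Algorithm (1-RCD) reaches an $\eps$-stationary point after $\mathcal O(nL\Delta/\eps^2)$ partial derivatives. They also gave a two-coordinate method and tested it against a full gradient method on the eigenvalue complementarity problem (EiCP); see \cite{GSS} for an extension. Such applications are far from general black-box problems, since the constraints are simple and known and the objective is determined by a matrix. It is natural to ask whether some better choice of coordinates, or some better use of past answers, can exploit this structure.

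The lower bounds known to us do not decide this question. Those of Carmon et al.\ \cite{CDHS} count full gradients and use rotations of a nonquadratic function, and a box is not invariant under rotations. Summing $n$ univariate functions does not give the order $n/\eps^2$ either, because randomized methods are faster than $\eps^{-2}$ in one dimension \cite{CBS}. The recent $\Omega(\eps^{-2})$ bound in \cite{Bar} allows a quadratic objective, but it places the difficulty in an unknown feasible set and counts projections. The joint bounds in dimension and accuracy in \cite{XY} concern stochastic function values. For matrix problems, lower bounds on matrix-vector products are available for eigenvectors and convex quadratics \cite{SER,Sim,BHSW}. Closest to our oracle is the work of Kacham and Woodruff \cite{KW}, who bound the number of adaptive rounds of general linear measurements in matrix recovery.

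Counting partial derivatives is harder than counting gradients. A chain of $K$ disjoint groups of variables may force $K$ gradient evaluations, but a coordinate method can follow it group by group at total cost $\mathcal O(n)$. To force $nK$ queries, almost every stage must pass through the same large group of variables. Moreover, this reuse must neither inflate the norm of the Hessian nor create other stationary points, including saddle points.

\medskip\noindent\textbf{Contribution}. A query below is one exact linear measurement of the matrix. A partial derivative, a function value and a matrix entry each cost one query.
\begin{enumerate}
\item[(a)] For box constrained quadratics with Hessian norm at most $L$, large $K=L\Delta/\eps^2$ and $n\ge K^7$, every randomized method needs $nK/(\log K)^C$ queries (Theorem \ref{th:box}). Hence the guarantee of \cite{PN} for Algorithm (1-RCD) is optimal in $n$ and $\eps$ jointly, up to logarithmic factors, already for quadratics.
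\item[(b)] For the symmetric (EiCP) with $\norm A\le 1$, $B=I_n$, small $\eps$ and odd $n\ge\eps^{-14}$, the query complexity is $n/\eps^2$ up to logarithmic factors (Theorem \ref{th:eicp}). In this worst case, no coordinate method improves on a projected power iteration by more than such factors.
\item[(c)] The proofs rest on a quadratic program which routes every stage through one shared group of variables (Lemma \ref{lem:end}), and on a bound for the speed at which adaptive linear measurements can follow a chain of hidden vectors (Lemma \ref{lem:info}).
\end{enumerate}
Several ingredients are borrowed. Decreasing weights are used to simulate circuits in local search \cite{SY} and in quadratic programming \cite{FGHS}. Spiked Gaussian matrices serve as hard instances in \cite{SER,KW}. Sparse spikes can be identifiable and yet out of reach of message passing \cite{BMR,CMW}, and our recursion \eqref{eq:rec} resembles the state evolution used there. Revealing a few random coordinates to decorrelate a posterior distribution is the pinning idea of \cite{Mon,RaT}.

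\medskip\noindent\textbf{Content}. Section \ref{sec:box} constructs the hard quadratic programs, locates their stationary points and proves the lower bound. Section \ref{sec:eicp} transfers the bound to the (EiCP).

\medskip\noindent\textbf{Notation}. We write $\norm\cdot$ for the Euclidean and spectral norms, $\mathbf 1$ for the all-ones vector, and $[x]_{[0,u]}$ for the projection onto the box $[0,u]$. Inequalities, absolute values and the parts $x_+=\max(x,0)$, $x_-=(-x)_+$ are taken componentwise. An empty maximum of nonnegative numbers is zero. We use two standard Gaussian estimates \cite{Ver}. A $1$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2}$. A standard Gaussian $k\times k'$ matrix has expected norm at most $\sqrt k+\sqrt{k'}$.

\section{Box constrained minimization of quadratic functions}\label{sec:box}

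We first fix the oracle model and recall the upper bound. We then define a random quadratic program and prove two facts about it: every approximate stationary point reveals a certain hidden vector, and that vector cannot be found with few queries.

\subsection{Problem formulation}

We consider the problem
\begin{equation}\label{eq:qp}
f^*=\min_{x\in[0,u]}\ f(x)\quad\Big(:=\tfrac12\ip{x}{Hx}+\ip cx\Big),
\end{equation}
where $u\in\R^n$ has positive entries and $H$ is symmetric.

\begin{assumption}\label{as}
The data satisfy $\norm H\le L$ and $f(0)-f^*\le\Delta$.
\end{assumption}

Our optimality measure is the norm of the gradient mapping,
\[
\mathcal M_L(x)=L\,\big\lVert x-[x-\nabla f(x)/L]_{[0,u]}\big\rVert .
\]
It equals $\sqrt L$ times the measure $M_1$ of \cite{PN} when all coordinate Lipschitz constants are taken to be $L$.

\begin{definition}
A \emph{method with $q$ queries} knows all the data except the matrix $H$. It chooses at most $q$ matrices $B_1,B_2,\dots$, receives the numbers $\operatorname{tr}(B_j^TH)$, and returns an output. Each choice, and the output, is a measurable function of the known data, the previous answers and a random seed.
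\end{definition}

Computation between queries is free, and derivatives may be requested at infeasible points. The following upper bound is from \cite[Theorem 2 and its proof]{PN}.

\begin{lemma}\label{lem:upper}
Under Assumption \ref{as}, Algorithm (1-RCD) finds $x\in[0,u]$ with $\mathcal M_L(x)\le\eps$, with probability at least $1/2$, using $\lceil4nL\Delta/\eps^2\rceil$ partial derivatives.
\end{lemma}
\begin{proof}
Starting from $0$, the algorithm draws $i$ uniformly and replaces $x_i$ by $[x_i-\nabla_if(x)/L]_{[0,u_i]}$. The expected decrease of $f$ is at least $\mathcal M_L(x)^2/(2nL)$. A uniformly chosen iterate among the first $k$ therefore satisfies $\E\,\mathcal M_L^2\le 2nL\Delta/k$. Markov's inequality completes the proof.
\end{proof}

\subsection{A random quadratic program}\label{sec:constr}

Given an integer $h$, set $T=2^h$, take any $n\ge T^7$, and put
\[
R=2h+2,\qquad P=RT,\qquad d=\Big\lfloor\frac{n}{2RT}\Big\rfloor,\qquad \rho=h^{-400},\qquad \Gamma=\rho^{-2}.
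\]
Throughout, $h$ exceeds a suitable absolute constant, and $o(1)$ refers to $h\to\infty$, uniformly in $n$. In particular $d\ge T^5$, and every fixed power of $1/\rho$ is negligible compared with every fixed positive power of $T$.

\medskip\noindent\textit{The graph}. Take two complete binary trees of height $h$, called \emph{ascending} and \emph{descending}, and identify their roots. Number the leaves of each from left to right, and call the descending leaves $\omega_1,\dots,\omega_T$. Attach a new node $\alpha_t$ to the $t$-th ascending leaf. For $t<T$, join $\omega_t$ to $\alpha_{t+1}$ by an edge, called a \emph{latch}. All degrees are at most four.

\emph{Round} $t$ is the path from $\alpha_t$ through the $t$-th ascending leaf and the root to $\omega_t$. Its nodes have \emph{levels} $0,\dots,R-1$. The rounds, joined by the latches, form a walk $v(1),\dots,v(P)$. This walk crosses each edge in only one direction, which orients the edge. We say that the \emph{position} $p$ is \emph{at} the node $v(p)$. There are at most $T$ positions at any node, and exactly one at each $\alpha_t$ and each $\omega_t$.

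\medskip\noindent\textit{The variables}. Let $d_v=2^jd$ for a tree node of height $j$, let $d_{\alpha_t}=d$, and write $d_p=d_{v(p)}$. Node $v$ carries a vector
\[
x_v\in[0,u_v]\subset\R^{d_v},\qquad u_v=(\rho d_v)^{-1/2}\mathbf 1 .
\]
The \emph{mass} of $x\in[0,u_v]$ is $s(x)=\ip{u_v}{x}$. Note that $\norm x^2\le s(x)$. We abbreviate $s_v=s(x_v)$.

Every nonroot node $v$ of the ascending tree also carries a scalar \emph{switch} $\zeta_v\in[0,1]$. This uses $RTd+2T-2$ variables. The remaining $d'\ge d$ variables do not enter $f$ and have upper bounds $(\rho d')^{-1/2}$. We call each $x_v$, each switch and this idle group a \emph{cell}. There are at most $7T$ cells.

\medskip\noindent\textit{The random data}. For each position $p$, draw $\xi_p\in\{0,1\}^{d_p}$ with Bernoulli$(\rho)$ entries and define
\[
z_p=\frac{\xi_p-\rho\mathbf 1}{\sqrt\rho},\qquad \chi_p=\frac{\xi_p}{\sqrt{\rho d_p}},\qquad \bar\chi_p=\chi_p-\rho u_{v(p)}=\frac{z_p}{\sqrt{d_p}} .
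\]
For each edge $e=(v,v')$, draw a standard Gaussian matrix $G_e\in\R^{d_{v'}\times d_v}$. All entries of all the $\xi_p$ and $G_e$ are independent. Put
\[
N_e=\frac{32\,G_e}{\sqrt{d_v}},\qquad M_e=N_e+\sum_{p:\,(v(p),v(p+1))=e}\bar\chi_{p+1}\bar\chi_p^T .
\]

\medskip\noindent\textit{The objective}. Let $w_0=w_R=h^7$, and let $w_\ell=4(R-\ell)\le12h$ for $1\le\ell\le R-1$. An edge $e$ entering level $\ell$ has weight $w_e=w_\ell$. For a node $v$ of level $\ell(v)$, set
\[
(\theta_v,\kappa_v)=(w_{\ell(v)}-2,\,1)\ \text{ if }\ell(v)\ge1,\qquad (\theta_v,\kappa_v)=(2,\,h^6)\ \text{ if }\ell(v)=0 .
\]
A switch at height $j$ has weight $W_v=2h^3(h-j)$ and an input $I_v$. The input is $s_{\alpha_t}$ if $v$ is the $t$-th leaf, and otherwise the sum of the switches of the two children of $v$. Let $\mathcal L$ be the set of left children in the ascending tree, and let $v^+$ be the sibling of $v\in\mathcal L$. Define
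\begin{equation}\label{eq:f}
\boxed{\begin{aligned}
f={}&\sum_v\Big(\theta_vs_v+\frac{\kappa_v}2s_v^2\Big)-\sum_{e=(v,v')}w_e\ip{x_{v'}}{M_ex_v}-w_0\ip{\bar\chi_1}{x_{\alpha_1}}\\
&+\sum_{\text{switches}}\zeta_v\big(W_v-h^3-W_vI_v\big)+\sum_{v\in\mathcal L}w_{\ell(v)}\,\zeta_{v^+}s_v .
\end{aligned}}
\end{equation}
The first line makes each vector $\chi_p$ excite the next one, and the heavy latches store the outcome of each round. The second line lets only the latest stored outcome reach the root.

\begin{lemma}\label{lem:reg}
With probability $1-o(1)$, the following hold for every node $v$, all positions $p\ne p'$ at $v$, every vector $b$ indexed by the positions at $v$, and every $x\in[0,u_v]$.
\begin{enumerate}
\item[(i)] $|s(\chi_p)-1|\le\rho$, \ $\ip{\chi_p}{\chi_{p'}}\le2\rho$, \ and \ $\norm{\sum_pb_p\bar\chi_p}^2\le2\norm b^2$.
\item[(ii)] If $\norm b\le h^{12}$ and $s(x)\le h^8$, then $\ip{\sum_pb_p\bar\chi_p}{x}\le s(x)\max_p(b_p)_++h^{-4}$.
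\item[(iii)] For every edge $e=(v,v')$ and every $x'\in[0,u_{v'}]$,
\[
\norm{N_e}\le96,\qquad |\ip{x'}{N_ex}|\le\rho^{1/5}(1+s(x))(1+s(x')).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $J$ be a set of at most four positions at one node. By Hoeffding's inequality, the average over $i$ of $\prod_{p\in J}\xi_{p,i}$ is within $\rho^2/(16T^2)$ of $\rho^{|J|}$, except with probability $2\exp(-\rho^4T/128)$. A union bound covers all $\mathcal O(T^5)$ such sets and gives the first two claims. Put $\varphi_i=\sum_pb_p(\xi_{p,i}-\rho)$. Expanding the powers and using $\norm b_1^2\le T\norm b^2$, we obtain
\begin{equation}\label{eq:mom}
\frac1{\rho d_v}\sum_i\varphi_i^2\le2\norm b^2,\qquad \frac1{\rho d_v}\sum_i\varphi_i^4\le\sum_pb_p^4+4\rho\norm b^4 .
\end{equation}
The first inequality is the third claim.

(ii) Let $J=\{p:|b_p|>\rho^{1/5}\}$, so that $|J|\le h^{24}\rho^{-2/5}$. For integers $k\ge0$ and $a\in[0,1]$ we have $ka\le a+\binom k2$. Applying this in each coordinate gives
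\[
\sum_{p\in J}\ip{\chi_p}x\le s(x)+\sum_{p<p'\text{ in }J}\ip{\chi_p}{\chi_{p'}}\le s(x)+\rho|J|^2 .
\]
Hence the positions in $J$ contribute at most $s(x)\max_p(b_p)_++h^{12}\rho|J|^2+h^{20}\rho|J|$. By H\"older's inequality and \eqref{eq:mom}, the other positions contribute at most $(\rho^{2/5}h^{24}+4\rho h^{48})^{1/4}s(x)^{3/4}$. The error terms add up to $\mathcal O(h^{-20})$.

(iii) Let $k=\lceil\sqrt\rho\,d_v\rceil$, and recall that $d_v/2\le d_{v'}\le2d_v$. By the Gaussian estimates and a union bound, with probability $1-o(1)$ every $G_e$ has norm at most $3\sqrt{d_v}$, and all its $k\times k$ submatrices have norm $\mathcal O(\sqrt{k\log(1/\rho)})$. After the $k$ largest entries of $x$ are removed, the remainder has norm at most $\norm x_1/\sqrt k\le2\rho^{1/4}s(x)$. The same holds for $x'$. Splitting both vectors in this way gives the bound with $\mathcal O(\rho^{1/4}\sqrt{\log(1/\rho)})$ in place of $\rho^{1/5}$.
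\end{proof}

We call the instance \emph{regular} if (i)--(iii) hold. Write it in the form \eqref{eq:qp} and index the cells by $a$. Each cell interacts with a bounded number of cells, and each block $H_{aa'}$ of a regular instance has norm at most $h^6/\rho$. Consequently,
\begin{equation}\label{eq:size}
\sum_{a'}\norm{H_{aa'}}\le\Gamma,\qquad \norm{c_a}\le\Gamma,\qquad\norm{u_a}\le\Gamma,\qquad |c|\le\Gamma u,\qquad 1\le\norm u^2\le7T/\rho .
\end{equation}
It follows that $\norm H\le\Gamma$ and $f(0)-f^*\le\frac32\Gamma\norm u^2\le T\rho^{-4}$.

\subsection{Stationary points of the program}

We call a point $x\in[0,u]$, switches included, \emph{cellwise stationary} if
\begin{equation}\label{eq:cs}
\ip{\nabla f(x)}{x'-x}\ge-h^{-8}\norm{x'-x}
\end{equation}
for every $x'\in[0,u]$ that differs from $x$ in only one cell. In this subsection the instance is regular and $x$ is cellwise stationary.

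For a position $p$ at a node $v$ of level $\ell$, put
\[
m_p=\ip{\bar\chi_p}{x_v},\qquad b_p=w_\ell m_{p-1}+w_{\ell+1}m_{p+1},
\]
with $m_0=1$ and $m_{P+1}=0$. Differentiating \eqref{eq:f} gives
\[
\nabla_{x_v}f=\lambda_vu_v-\sum_{p\text{ at }v}b_p\bar\chi_p-g_v .
\]
Here $g_v$ is a sum of at most four terms $w_eN_ex_{v'}$ or $w_eN_e^Tx_{v'}$, and
\[
\lambda_v=\theta_v+\kappa_vs_v+\begin{cases}w_\ell\,\zeta_{v^+}&\text{if }v\in\mathcal L,\\-2h^4\zeta_{v'}&\text{if $v=\alpha_t$ and $v'$ is the $t$-th ascending leaf},\\0&\text{otherwise.}\end{cases}
\]
We also need the mass missing on the support of $\chi_p$ and the mass outside that support:
\[
a_p=s(\chi_p)-\ip{\chi_p}{x_v}\ge0,\qquad o_p=s_v-\ip{\chi_p}{x_v}\ge0 .
\]

\begin{lemma}\label{lem:local}
Let $\delta=h^{-3}$. For every node $v$ and every position $p$ at $v$, we have $s_v\le h^8$ and
\begin{align}
\big(\lambda_v-\max\nolimits_{p'}(b_{p'})_+\big)\,s_v&\le\delta,\label{eq:A}\\
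\big(\lambda_v-\max\nolimits_{p'\ne p}(b_{p'})_+\big)\,o_p&\le\delta,\label{eq:B}\\
(b_p-\lambda_v)\,a_p&\le\delta,\label{eq:C}
\end{align}
where the maxima run over positions at $v$.
\end{lemma}
\begin{proof}
Let $S=\max(1,\max_vs_v)$. By Lemma \ref{lem:reg}(i), at every node the vector $(m_p)$ has norm at most $\sqrt{2S}$. Thus $(b_p)$ has norm at most $4h^7\sqrt{2S}$. If $S>1$, apply \eqref{eq:cs} at a node of mass $S$, with $x_v$ replaced by $0$. Since $\lambda_v\ge S-2h^4$, we get
\[
S^2\le2h^4S+8h^7S+16h^7\rho^{1/5}S^2+S .
\]
Hence $S\le h^8$, and $\norm b\le h^{12}$ at every node. Moreover,
\begin{equation}\label{eq:m}
-\rho h^8\le m_p\le\min(s_v,\,1+\rho),\qquad b_p\ge-2\rho h^{15}.
\end{equation}

We now apply \eqref{eq:cs} in three directions of the form $\pm y$, with $y\in[0,u_v]$ and $s(y)\le h^8$. In each case the right-hand side of \eqref{eq:cs} and $\ip{g_v}y$ are at most $h^{-4}$ in absolute value.

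The direction $-x_v$ and Lemma \ref{lem:reg}(ii) give \eqref{eq:A}. For \eqref{eq:B}, use $-y$, where $y$ is the part of $x_v$ outside the support of $\chi_p$. Then $s(y)=o_p$ and $\ip{\bar\chi_p}y=-\rho o_p$, and Lemma \ref{lem:reg}(ii) bounds the terms with $p'\neq p$. For \eqref{eq:C}, use the direction $y$ that raises $x_v$ to its upper bound on the support of $\chi_p$. Then $s(y)=a_p$ and $\ip{\bar\chi_p}y=(1-\rho)a_p$. The other terms are bounded by Lemma \ref{lem:reg}(ii), applied to $(-b_{p'})_{p'\ne p}$, together with \eqref{eq:m}. In all three cases the errors add up to at most $4h^{-4}\le\delta$.
\end{proof}

Let $\eta=h^{-2}$. We say that $v$ is \emph{off} if $s_v\le\eta$, and that $v$ \emph{holds} the position $p$ at $v$ if $a_p+o_p\le3\delta$. If $v$ is off, then $m_p\le\eta$ for all $p$ at $v$. If $v$ holds $p$, Lemma \ref{lem:reg}(i) gives
\begin{equation}\label{eq:hold}
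m_p\ge1-\eta,\qquad|s_v-1|\le\eta,\qquad m_{p'}\le o_p+2\rho\le\eta\quad\text{for all other $p'$ at $v$}.
\end{equation}
A node $\alpha_t$ or $\omega_t$ is \emph{on} if it holds its only position.

\begin{lemma}\label{lem:end}
The node $\omega_T$ is on. In particular, every $y\in\R^d$ with $\norm{y-x_{\omega_T}}\le1/10$ is nonzero and satisfies $\ip{\bar\chi_P}y\ge\norm y/2$.
\end{lemma}
\begin{proof}
\emph{Step 1: the latches.} The partial derivative with respect to a switch satisfies
\begin{equation}\label{eq:sw}
h^3-W_vI_v\ \le\ \frac{\partial f}{\partial\zeta_v}\ \le\ W_v(1-I_v)-h^3+12h\,s_{v'},
\end{equation}
where $v'$ is the sibling of $v$. If the switch of the $t$-th leaf is positive, this derivative is at most $h^{-8}$. Then $s_{\alpha_t}\ge1/(3h)$, and so $h^6s_{\alpha_t}\ge2h^4$. Therefore $\lambda_{\alpha_t}\ge2$ in all cases. Clearly $\lambda_{\omega_t}\ge2$ as well. By \eqref{eq:B}, both nodes have $o_p\le\delta$, and hence mass at most $1+2\delta$. It follows that $\lambda_{\alpha_t}\le2h^6$ and $\lambda_{\omega_t}\le4$.

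Let $p$ be the position at $\alpha_t$. If $t=1$ or $\omega_{t-1}$ is on, then $b_p\ge h^7/2$, so $\alpha_t$ is on by \eqref{eq:C}. If $t>1$ and $\alpha_t$ is not off, then $m_p\ge\eta/2$ and $b_{p-1}\ge5$. By \eqref{eq:C}, $\omega_{t-1}$ is then on, and hence so is $\alpha_t$. Thus each $\alpha_t$ is either on or off.

\emph{Step 2: the switches.} At a node $v$ of level $1\le\ell\le R-2$, \eqref{eq:m} gives
\begin{equation}\label{eq:bmax}
b_p\le(2w_\ell-4)(1+\rho)\le2w_\ell-3 .
\end{equation}
Since $\lambda_v\ge w_\ell-2+s_v$, inequality \eqref{eq:A} forces $s_v\le w_\ell\le12h$. So the last term in \eqref{eq:sw} is at most $144h^2$. If $I_v\le\eta$, the derivative exceeds $1$, and $\zeta_v=0$. If $I_v\ge1-\eta$, the derivative is below $-1$, and $\zeta_v=1$. By induction on the height, $\zeta_v=1$ if some $\alpha_t$ below $v$ is on, and $\zeta_v=0$ otherwise. We call $v$ \emph{blocked} if $v\in\mathcal L$ and $\zeta_{v^+}=1$.

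\emph{Step 3: propagation.} The following rules hold at a node $v$ of level $1\le\ell\le R-2$.
\begin{enumerate}
\item[(I)] If $v$ is blocked, it is off.
\item[(II)] If $m_{p-1}\le\eta$ for all $p$ at $v$, then $v$ is off.
\item[(III)] If $v$ is not blocked, $m_{p-1}\ge1-\eta$ for one $p$ at $v$, and $m_{p'-1}\le\eta$ for all other $p'$ at $v$, then $v$ holds $p$.
\end{enumerate}
A blocked node has $\lambda_v\ge2w_\ell-2$, so (I) follows from \eqref{eq:A} and \eqref{eq:bmax}. Next, $m_{p'-1}\le\eta$ implies
\[
(b_{p'})_+\le12h\eta+(w_\ell-4)(1+\rho)\le w_\ell-3\le\lambda_v-1 .
\]
With \eqref{eq:A} this proves (II). With \eqref{eq:B} it gives $o_p\le\delta$ in case (III). In that case $\lambda_v\le w_\ell-1+2\delta$ and $b_p\ge w_\ell-13/h$, so \eqref{eq:C} gives $a_p\le2\delta$. This proves (III). Rule (III) also holds at $\omega_t$, where $o_p\le\delta$ is known from Step 1.

\emph{Step 4: the last round.} Consider a node $v$ of the ascending tree. We claim that $v$ is off if it is blocked or if no $\alpha_t$ below it is on. Otherwise, we claim that $v$ holds its position in round $t$, where $t$ is the largest index such that $\alpha_t$ lies below $v$ and is on.

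For leaves, the claim follows from Steps 1 and 3. For other nodes we use induction on the height, and the first part follows from (I) and (II). For the second part, if $\alpha_t$ lies below the right child, then the left child is blocked. If $\alpha_t$ lies below the left child, then the right child is off and the left child is not blocked. Either way, one child holds its position in round $t$ and the other is off. Rule (III) and \eqref{eq:hold} prove the claim.

Now let $t$ be the largest index with $\alpha_t$ on; it exists because $\alpha_1$ is on. The root holds its position in round $t$. Applying (III) along the descending part of this round shows that $\omega_t$ is on. If $t<T$, then $\alpha_{t+1}$ is on by Step 1, a contradiction. Hence $t=T$. Finally, \eqref{eq:hold} and $\norm{\bar\chi_P}\le\sqrt2$ give $\ip{\bar\chi_P}y\ge0.8$ and $\norm y\le1.2$.
\end{proof}

\subsection{Information gained from linear queries}

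We now return to the unconditioned distribution of Section \ref{sec:constr}. Set
\[
q_0=\lfloor\rho^5Td\rfloor,\qquad q=q_0T/4,\qquad\text{so that}\qquad \rho^6nT\le q\le T^2d .
\]
Consider the rescaled matrices
\[
Y_e=\frac{\sqrt{d_v}}{32}M_e=G_e+\sum_{p:\,(v(p),v(p+1))=e}\frac{z_{p+1}z_p^T}{32\sqrt{d_{p+1}}},\qquad e=(v,v').
\]
Together they form a vector $Y=\Theta(z)+G$ in a Euclidean space, with $G$ standard Gaussian. The Hessian is a known affine function of $Y$, and $c$ is a known function of $z_1$. So it suffices to study methods that receive $z_1$ and make $q$ linear queries to $Y$.

Fix the random seed. By Gram--Schmidt orthogonalization we may assume that there are exactly $q$ queries $B_1,\dots,B_q$ and that they are orthonormal. Given $z$ and the earlier answers, the answer $y_j=\ip{B_j}Y$ is then normal with mean $\ip{B_j}{\Theta(z)}$ and variance one. Let $\Pi_j$ be the projector onto the span of $B_1,\dots,B_j$.

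For $p\ge2$, the map $\Theta$ is affine in the entry $z_{p,i}$. Denote its slope by $V_{p,i}(z)$. This slope consists of the row $z_{p-1}^T/(32\sqrt{d_p})$, placed in row $i$ of the matrix of the incoming edge, and the column $z_{p+1}/(32\sqrt{d_{p+1}})$, placed in column $i$ of the matrix of the outgoing edge. Terms with index $P+1$ are zero throughout. Thus $V_{p,i}$ is linear in $(z_{p-1},z_{p+1})$, the slopes for different $i$ are orthogonal, and
\begin{equation}\label{eq:V}
\norm{V_{p,i}(z)}^2\le\frac1{512}\Big(\frac{\norm{z_{p-1}}^2}{d_{p-1}}+\frac{\norm{z_{p+1}}^2}{d_{p+1}}\Big).
\end{equation}
The signal-to-noise ratio collected for $z_{p,i}$ by the first $j$ queries is
\[
r_{p,i}(j)=\norm{\Pi_jV_{p,i}(z)}^2 .
\]

For the analysis only, mark each entry of $z$ with probability $\pi=T^{-3/2}$, independently of everything else. Let $z^\circ$ equal $z/\pi$ on the marked entries and zero elsewhere. Let $\F_j$ be generated by the marks, $z^\circ$, $z_1$ and $y_1,\dots,y_j$. Define
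\[
\hat z(j)=\E[z\,|\,\F_j],\qquad \psi_p(j)=\max_{0\le l\le j}\norm{\hat z_p(l)}^2/d_p\ \le\ 1/\rho .
\]
The next two lemmas bound $r$ in terms of $\psi$, and $\psi$ in terms of $r$. We write $\operatorname{av}_i$ for the average over $1\le i\le d_p$.

\begin{lemma}\label{lem:r}
For $p\ge2$ there are random variables $\Xi_{p,i}\ge0$ with $\operatorname{av}_i\E\,\Xi_{p,i}\le\pi/\rho$ such that, almost surely,
\[
r_{p,i}(j)\le\frac{\psi_{p-1}(j-1)+\psi_{p+1}(j-1)}{256}+\Xi_{p,i}\qquad\text{for all }1\le j\le q .
\]
\end{lemma}
\begin{proof}
Write $V=V_{p,i}$ and $D_i=\norm{\Pi_qV(z-z^\circ)}$. Since $\Pi_j$ and $z^\circ$ are $\F_{j-1}$-measurable,
\[
\Pi_jV(z)=\Pi_jV(\hat z(j-1))+\Pi_jV(z-z^\circ)-\E\big[\Pi_jV(z-z^\circ)\,|\,\F_{j-1}\big].
\]
By \eqref{eq:V}, the stated inequality holds with $\Xi_{p,i}=2\big(D_i+\max_j\E[D_i|\F_j]\big)^2$. Doob's inequality gives $\E\,\Xi_{p,i}\le18\,\E D_i^2$.

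The method does not see the marks. So, given $z$ and $G$, the projector $\Pi_q$ is fixed, and the entries of $z-z^\circ$ are independent and centered, with variances at most $1/(\rho\pi)$. As $i$ varies, the slopes $V_{p,i}$ occupy disjoint sets of coordinates. Hence
\[
\sum_i\E D_i^2\le\frac{\operatorname{tr}\Pi_q}{1024\,\rho\pi d}=\frac{q}{1024\,\rho\pi d}.
\]
It remains to divide by $d_p\ge d$ and to use $q/d^2\le T^{-3}=\pi^2$.
\end{proof}

\begin{lemma}\label{lem:psi}
For $p\ge2$ and every $(\F_j)$-stopping time $\tau\le q$,
\[
\E\,\psi_p(\tau)\le4\pi+32\operatorname{av}_i\E\,r_{p,i}(\tau)+\frac4\rho\operatorname{av}_i\Pr\big(r_{p,i}(\tau)>\rho/32\big).
\]
\end{lemma}
\begin{proof}
By Doob's inequality, $\E\,\psi_p(\tau)\le4\operatorname{av}_i\E\,\hat z_{p,i}(\tau)^2$. Fix $i$ and write $r=r_{p,i}$. The event that $z_{p,i}$ is marked contributes at most $\pi$ to $\E\,\hat z_{p,i}(\tau)^2$.

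On the complementary event, enlarge the filtration by revealing all other entries of $z$ at time zero. By Jensen's inequality, this can only increase the second moment of the posterior mean. In the enlarged filtration, $r(j)$ is known at time $j-1$. Let $\gamma_j$ be the posterior probability that $\xi_{p,i}=1$. The posterior mean of $z_{p,i}$ is then the martingale $\mu_j=(\gamma_j-\rho)/\sqrt\rho$, with $\mu_0=0$.

Under the two values of $\xi_{p,i}$, the answer $y_j$ has normal densities $\phi_0,\phi_1$ of variance one. The squared distance between their means is $\sigma_j=(r(j)-r(j-1))/\rho$. Writing $\gamma=\gamma_{j-1}$, Bayes' formula shows that the conditional variance of $\gamma_j$ is
\[
\gamma^2(1-\gamma)^2\int\frac{(\phi_1-\phi_0)^2}{\gamma\phi_1+(1-\gamma)\phi_0}\ \le\ \gamma^2\int\frac{(\phi_1-\phi_0)^2}{\phi_0}=\gamma^2(e^{\sigma_j}-1).
\]
We have $\gamma^2\le2\rho^2+2\rho\mu_{j-1}^2$. So, when $\sigma_j\le1$, the conditional variance of $\mu_j$ is at most $4(1+\mu_{j-1}^2/\rho)(r(j)-r(j-1))$.

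Let $\tau'$ be the largest $j\le\tau$ with $r(j)\le\rho/32$. It is a stopping time because $r$ is nondecreasing and known one step ahead. Summing the variances and using Doob's inequality,
\[
\E\mu_{\tau'}^2\le4\,\E r(\tau')+\tfrac18\,\E\max_{j\le\tau'}\mu_j^2\le4\,\E r(\tau)+\tfrac12\,\E\mu_{\tau'}^2 .
\]
Thus $\E\mu_{\tau'}^2\le8\,\E r(\tau)$. Finally, $\tau'=\tau$ unless $r(\tau)>\rho/32$, and $\mu_\tau^2\le1/\rho$ always.
\end{proof}

It is essential that the coefficient $32$ does not depend on $\rho$. This allows noise of constant norm to hide the vectors $z_p$, while by Lemma \ref{lem:reg}(iii) the same noise barely affects the stationary points.

\begin{lemma}\label{lem:info}
If a method receives $z_1$, makes $q$ linear queries to $Y$ and returns a unit vector $y\in\R^d$, then $\Pr\big(\ip{\bar\chi_P}y\ge1/2\big)=o(1)$, uniformly over all such methods.
\end{lemma}
\begin{proof}
Let $\beta=300\pi/\rho^3$. Let $p_t$ be the position at the root in round $t$, so that $p_{t+1}=p_t+R$. Let $\tau_t$ be the first $j\in\{0,\dots,q\}$ such that $\psi_p(j)>\rho$ for some $p\ge p_t$, with $\tau_t=\infty$ if there is none. Then $\tau_1\le\dots\le\tau_T$.

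\emph{Step 1: decay along the walk.} Let $\tau\le\min(\tau_t,q)$ be a stopping time, and put $\Psi_p=\E\,\psi_p(\tau)$. For $p>p_t$, both $\psi_{p-1}$ and $\psi_{p+1}$ are at most $\rho$ before time $\tau$. By Lemma \ref{lem:r}, $r_{p,i}(\tau)>\rho/32$ then requires $\Xi_{p,i}>\rho/64$. The average probability of this event is at most $64\pi/\rho^2$. Lemmas \ref{lem:r} and \ref{lem:psi} therefore give
\begin{equation}\label{eq:rec}
\Psi_p\le\tfrac18(\Psi_{p-1}+\Psi_{p+1})+\beta\qquad(p_t<p\le P),
\end{equation}
where $\Psi_{P+1}=0$. It follows that
\begin{equation}\label{eq:dec}
\Psi_p\le4^{-(p-p_t)}\Psi_{p_t}+2\beta\qquad(p_t\le p\le P).
\end{equation}
Indeed, the right-hand side of \eqref{eq:dec} satisfies \eqref{eq:rec} with the inequality reversed. A positive maximum of the difference between the two sides would thus be at most a quarter of itself.

\emph{Step 2: the cost of one round.} Fix $t<T$ and put
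\[
p=p_{t+1},\qquad\tau=\min(\tau_t,q),\qquad\tau'=\min(\tau_t+q_0,\tau_{t+1},q).
\]
Then $\tau\le\tau'\le\tau+q_0$. By \eqref{eq:dec}, $\E\,\psi_{p\pm1}(\tau)\le T^{-4}/\rho+2\beta\le3\beta$. Lemma \ref{lem:r} then gives $\operatorname{av}_i\E\,r_{p,i}(\tau)\le\beta$.

The slopes $V_{p,i}(z)$ are orthogonal and have squared norms at most $1/\rho$. By Bessel's inequality, one query increases $\sum_ir_{p,i}$ by at most $1/\rho$. Since the root has dimension $Td$, we obtain
\[
\operatorname{av}_i\E\,r_{p,i}(\tau')\le\beta+\frac{q_0}{\rho Td}\le2\rho^4 .
\]
Lemma \ref{lem:psi} and Markov's inequality yield $\E\,\psi_p(\tau')\le300\rho^2$. Now apply \eqref{eq:dec} with $t+1$ and $\tau'$:
\begin{equation}\label{eq:gap}
\Pr\big(\tau_{t+1}\le\min(\tau_t+q_0,q)\big)\le\frac1\rho\sum_{p'\ge p}\E\,\psi_{p'}(\tau')\le400\rho+\frac{2\beta P}\rho\le500\rho .
\end{equation}
The last step uses $\beta P=300R\rho^{-3}T^{-1/2}$.

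\emph{Step 3: all rounds.} If $\tau_T\le q=q_0T/4$, at least $T/2$ of the differences $\tau_{t+1}-\tau_t$ are at most $q_0$. By \eqref{eq:gap} and Markov's inequality, $\Pr(\tau_T\le q)\le1000\rho$.

If $\tau_T>q$, then $\norm{\hat z_P(q)}\le\sqrt{\rho d}$. So $\ip{\bar\chi_P}y\ge1/2$ requires $\ip{z_P-\hat z_P(q)}y\ge\sqrt d/4$. The vectors $y$ and $z_P^\circ$ are $\F_q$-measurable, and the conditional mean minimizes the mean square error. Hence
\[
\E\ip{z_P-\hat z_P(q)}y^2\le\E\ip{z_P-z_P^\circ}y^2\le\frac1{\rho\pi},
\]
where the last inequality holds because $y$ does not depend on the marks. The total probability is at most $1000\rho+16/(\rho\pi d)=o(1)$. Averaging over the seed completes the proof.
\end{proof}

\subsection{Optimality of Algorithm (1-RCD)}

\begin{theorem}\label{th:box}
There are absolute constants $C$ and $K_0$ with the following property. Let $K=L\Delta/\eps^2\ge K_0$ and $n\ge K^7$. Suppose that a method returns $x\in[0,u]$ with $\mathcal M_L(x)\le\eps$, with probability at least $1/2$, for every problem \eqref{eq:qp} in dimension $n$ that satisfies Assumption \ref{as}. Then it needs at least
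\[
\frac{n\,L\Delta}{\eps^2\,(\log K)^C}
\]
queries in the worst case.
\end{theorem}
\begin{proof}
Take the largest $h$ for which $T\rho^{-60}\le K$. Then $n\ge T^7$, $h\le\log_2K$, and $q\ge\rho^6nT\ge nK/(\log K)^C$ for an absolute constant $C$. Let $f$ be given by \eqref{eq:f}, set $\lambda=2\Gamma h^8\eps/L$, and present to the method the function
\[
\tilde f(x)=\frac{L\lambda^2}\Gamma f(x/\lambda)\qquad\text{on }[0,\lambda u].
\]
For a regular instance, its Hessian has norm at most $L$. Its initial gap is at most $4\Gamma h^{16}T\rho^{-4}\eps^2/L\le\Delta$. So Assumption \ref{as} holds.

Suppose that $q$ queries suffice. On instances that are not regular, stop the method after $q$ queries and complete its output arbitrarily. By Lemma \ref{lem:reg}, with probability at least $1/2-o(1)$ the instance is regular and the output $\lambda x$ is successful. For the function $f$ this means
\[
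\Gamma\norm{x-x^+}\le h^{-8}/2,\qquad x^+=[x-\nabla f(x)/\Gamma]_{[0,u]} .
\]
The vector $\Gamma(x-x^+)-\nabla f(x)$ lies in the normal cone of the box at $x^+$. It is within $2\Gamma\norm{x-x^+}\le h^{-8}$ of $-\nabla f(x^+)$. Hence $x^+$ is cellwise stationary. By Lemma \ref{lem:end}, the unit vector $y=x_{\omega_T}/\norm{x_{\omega_T}}$ satisfies $\ip{\bar\chi_P}y\ge1/2$. This contradicts Lemma \ref{lem:info}.
\end{proof}

Lemma \ref{lem:upper} and Theorem \ref{th:box} determine the complexity up to a power of $\log K$. The upper bound needs only $|H_{ii}|\le L$, while the hard instances satisfy $\norm H\le L$. So the conclusion holds under either smoothness assumption. Counting the queries that simulate other oracles gives the following consequence.

\begin{corollary}
Under the hypotheses of Theorem \ref{th:box}, a method based on function values needs at least $nK/(\log K)^C$ of them. If $1\le N\le n$, a method based on block gradients, with blocks of at most $\lceil n/N\rceil$ variables, needs at least $NK/(2(\log K)^C)$ of them.
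\end{corollary}

The case $N=1$ covers full gradients and Hessian-vector products. This does not conflict with the bound of order $\eps^{-7/4}$, up to logarithms, of Xie and Wright \cite{XW}. Their optimality conditions allow a componentwise tolerance $\eps^{3/4}$ on nearly active variables.

\section{Eigenvalue complementarity problems}\label{sec:eicp}

We turn to the symmetric (EiCP) with $B=I_n$. Its solutions are, up to scaling, the stationary points for maximizing the Rayleigh quotient of $A$ on the simplex. Let $A$ be symmetric with $\norm A\le1$. We call $(\nu,x)$ an \emph{$\eps$-complementary eigenpair} if $x\ge0$, $\norm x=1$, and
\[
\norm{(\nu I_n-A)x-w}\le\eps\quad\text{for some $w\ge0$ with }\ip wx=0 .
\]
Any value of $\nu$ is accepted. Queries are now linear functionals of $A$.

We will homogenize \eqref{eq:f} and replace its upper bounds by a penalty. This could create very sparse complementary eigenvectors. The next lemma provides a perturbation that excludes them.

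\begin{lemma}\label{lem:O}
Let $D\ge T^5$ and $k=\lceil\rho D\rceil$. There is a symmetric $O\in\R^{D\times D}$ with $\norm O\le1$ and the following property. If $y$ is supported on a set $I$ of $k$ coordinates, then the restriction of $(Oy)_-$ to the complement of $I$ has norm at least $\norm y/10$.
\end{lemma}
\begin{proof}
Take $O=(G+G^T)/(3\sqrt{2D})$ with $G$ standard Gaussian. Then $\norm O\le1$ with probability $1-o(1)$. For fixed $I$ and a unit vector $y$ supported on $I$, the entries of $3\sqrt D\,Oy$ outside $I$ are independent standard normals. Their negative part has norm at least $0.6\sqrt D$, except with probability $e^{-\Omega(D)}$. Take a union bound over $\frac1{10}$-nets of the unit spheres for all sets $I$. These have at most $\binom Dk21^k=e^{o(D)}$ points in total. We obtain the bound $1/5$ on the nets, and hence $1/10$ everywhere.
\end{proof}

\begin{theorem}\label{th:eicp}
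For every symmetric $A$ with $\norm A\le1$, an $\eps$-complementary eigenpair can be found with $n\lceil18/\eps^2\rceil$ queries. Conversely, there are absolute constants $C$ and $\eps_0>0$ with the following property. If $\eps\le\eps_0$ and $n\ge\eps^{-14}$ is odd, then any method that finds such a pair with probability at least $1/2$, for all such $A$ in dimension $n$, needs at least
\[
\frac{n}{\eps^2\,(\log(1/\eps))^C}
\]
queries in the worst case.
\end{theorem}
\begin{proof}
\emph{Upper bound.} We use the generalized power method of \cite{JNRS}. Let $\bar A=A+2I_n$, start from a nonnegative unit vector, and iterate $x^+=(\bar Ax)_+/\norm{(\bar Ax)_+}$. The point $x^+$ maximizes $\ip{\bar Ax}\cdot$ over nonnegative unit vectors, and $\bar A\succeq I_n$. So each step increases $\ip x{\bar Ax}\in[1,3]$ by at least $\norm{x^+-x}^2$. One of the first $\lceil18/\eps^2\rceil$ steps thus has length at most $\eps/3$. With $\nu=\norm{(\bar Ax)_+}-2$ and $w=(\bar Ax)_-$, the residual at $x^+$ is $\norm{\bar A(x-x^+)}\le\eps$.

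\emph{Construction for the lower bound.} Take the largest $h$ with $T\rho^{-60}\le\eps^{-2}$. Let $(H,c,u)$ be the instance of Section \ref{sec:constr} in dimension $(n-1)/2\ge T^7$. Let $O$ be a fixed block diagonal matrix, with zero blocks on the switches and blocks from Lemma \ref{lem:O} on the other cells. Put $\kappa=\Gamma^{-7}/\norm u$. For $\mathbf x=(x_0,x,\bar x)\in\R^n$, with $x_0$ scalar, write $y=x+\bar x$ and define a symmetric matrix $Q$ by
\[
\ip{\mathbf x}{Q\mathbf x}=\ip x{Hx}+\Gamma^4\norm y^2+\Gamma^{-2}\ip y{Oy}+2\kappa x_0\big(\ip cx-\Gamma^4\ip uy\big).
\]
Set $A=-Q/(3\Gamma^4)$. Given $z_1$, one query to $A$ can be answered with one query to $Y$.

Assume that the instance is regular. Then $\norm A\le1$ by \eqref{eq:size}. Let $(\nu,\mathbf x)$ be an $\eps$-complementary eigenpair, and put $\mu=3\Gamma^4\nu$. Since $\eps\le\Gamma^{-15}/\sqrt T$, there is $\mathbf w\ge0$ with $\ip{\mathbf w}{\mathbf x}=0$ and
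\begin{equation}\label{eq:kkt}
(Q+\mu I_n)\mathbf x=\mathbf w+\mathbf r,\qquad\norm{\mathbf r}\le3\Gamma^4\eps\le\kappa\Gamma^{-3}.
\end{equation}
Nonnegativity gives $|\ip cx|\le\Gamma\ip uy$ and $\norm y^2\ge\norm x^2+\norm{\bar x}^2=1-x_0^2$. The inner product of \eqref{eq:kkt} with $\mathbf x$, and the row of \eqref{eq:kkt} belonging to $x_0$, therefore give
\begin{equation}\label{eq:mu}
\mu\le7\Gamma^{-3}-\tfrac12\Gamma^4(1-x_0^2),\qquad \mu x_0\ge\tfrac12\kappa\Gamma^4\ip uy-\kappa\Gamma^{-3}.
\end{equation}

\emph{The coordinate $x_0$ is large.} Suppose that $x_0<1/2$. Then $\mu<0$ and $\ip uy\le2\Gamma^{-7}$. The rows of \eqref{eq:kkt} belonging to $\bar x$ give $\norm{(\Gamma^4y+\Gamma^{-2}Oy)_-}\le\Gamma^{-3}$.

In a cell $a$ of dimension $D>1$, remove the $\lceil\rho D\rceil$ largest entries of $y_a$. The remainder has norm at most $\ip{u_a}{y_a}$. Applying Lemma \ref{lem:O} to the removed part, we get
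\[
\tfrac1{10}\Gamma^{-2}\norm{y_a}\le\norm{(\Gamma^4y_a+\Gamma^{-2}O_{aa}y_a)_-}+3\Gamma^4\ip{u_a}{y_a}.
\]
This also holds for a switch, where $\norm{y_a}=\ip{u_a}{y_a}$. Taking the Euclidean norm over all cells yields $\Gamma^{-2}\norm y/10\le7\Gamma^{-3}$. This contradicts $\norm y^2\ge3/4$. Hence $x_0\ge1/2$, and $|\mu|\le7\Gamma^{-3}$ by \eqref{eq:mu}.

\emph{Recovering a stationary point.} Divide \eqref{eq:kkt} by $\kappa x_0$, and keep the names $x,\bar x,y$ for the rescaled vectors. We obtain
\begin{equation}\label{eq:pen}
Hx+c+\Gamma^4(y-u)+g=w,\qquad\Gamma^4(y-u)+\bar g=\bar w,
\end{equation}
where $w,\bar w\ge0$ are complementary to $x,\bar x$. With $X=\max_a\norm{y_a}$, the vectors $g$ and $\bar g$ have norm at most $2\Gamma^{-2}(1+X)$ in each cell. In a cell attaining $X$, take the inner products of \eqref{eq:pen} with $x_a$ and $\bar x_a$ and add them. By \eqref{eq:size},
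\[
\Gamma^4X\le\Gamma^5+\Gamma X+\Gamma+4\Gamma^{-2}(1+X).
\]
So $X\le2\Gamma$, and $\norm{g_a},\norm{\bar g_a}\le6/\Gamma$ for all $a$.

Subtracting the two equations in \eqref{eq:pen} gives $Hx+c+g-\bar g=w-\bar w$. If $x_i>0$, then $\bar w_i=-(Hx+c+g-\bar g)_i$. If $x_i=0$ and $\bar w_i>0$, then $y_i=0$, and so $\bar w_i\le\bar g_i$. Thus $\norm{\bar w_a}\le3\Gamma^2$ in every cell.

Let $\bar w'$ equal $\bar w$ where $x_i>0$, and zero elsewhere. Define $\tilde x_i=u_i$ if $\bar w_i'>0$, and $\tilde x_i=\min(x_i,u_i)$ otherwise. The second equation in \eqref{eq:pen} gives $|\tilde x-x|\le\Gamma^{-4}(\bar w+|\bar g|)$. Hence $\norm{\tilde x_a-x_a}\le4\Gamma^{-2}$ for all $a$. The vector $\bar w'-w$ lies in the normal cone of $[0,u]$ at $\tilde x$. In each cell,
\[
\norm{(H\tilde x+c+\bar w'-w)_a}\le4/\Gamma+\norm{g_a}+2\norm{\bar g_a}\le22/\Gamma\le h^{-8}.
\]
So $\tilde x$ is cellwise stationary.

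By Lemma \ref{lem:end}, the normalized block $x_{\omega_T}/\norm{x_{\omega_T}}$ of the output has inner product at least $1/2$ with $\bar\chi_P$. As in Theorem \ref{th:box}, Lemmas \ref{lem:reg} and \ref{lem:info} show that $q$ queries do not suffice. The bound $q\ge\rho^6T(n-1)/2$ and the choice of $h$ complete the proof.
\end{proof}

Theorems \ref{th:box} and \ref{th:eicp} are asymptotic worst-case statements. The exponent $C$ produced by the proofs is large, and we have not tried to reduce it or the required dimension. Some lower bound on the dimension is necessary, since $n(n+1)/2$ queries determine the matrix. Our hard matrices are dense and have entries of both signs, so the results say nothing about the sparse nonnegative matrices in the experiments of \cite{PN}. In the regimes above, a guaranteed saving in queries by a power of $1/\eps$ over full gradient methods must come from additional structure, such as sparsity or coordinate Lipschitz constants far below $\norm H$. It cannot come from the quadratic form of the objective alone.

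\end{document}
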